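\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\WF}{\operatorname{WF}_A}
\newcommand{\Wr}{\operatorname{Wr}}
\newcommand{\sect}[2]{\section[#1 \textnormal{\\[1ex]\footnotesize #2}]{#1}}

\begin{document}

\title{Reconstruction from a single view using the Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed radiographic camera records 2D projections of a density carried by a 3D fluid. We ask whether this movie determines the density and the flow when only the equations of motion are known. We treat the unforced Navier--Stokes equations on a periodic box, a passive non-diffusing tracer, and exact data on an arbitrarily short time interval. For a residual set of smooth initial velocities we prove three things. If the flow is known, the movie determines every density. If it is unknown, then for a generic smooth nonnegative density supported in a ball, the movie determines the density, the velocity and the viscosity among all strong solutions and all nonnegative densities, up to reflection and uniform motion along the beam. For almost every smooth density, the same holds among those flows and densities whose movie has the largest possible analytic wave front set; under every flow, almost every smooth density has that property. The main step shows that the unordered set of transverse velocities on each ray determines a generic flow. No rate of stability is proved.
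\end{abstract}

\newpage
{\small\tableofcontents}
\newpage

\sect{Introduction}{What one view can determine, and why the argument is a count of dimensions.}

A radiograph integrates along the beam and so loses depth. Vixie and Sandine \cite{VS} proposed to replace the missing views by dynamics. They showed that if a finite-dimensional object evolves under a known generic matrix, then finitely many projections from one fixed direction determine it. They went on to ask about nonlinear dynamics, about dynamics known only up to parameters, and about concrete physical systems.

In a fluid experiment all three difficulties occur at once. One knows the equations but not the solution, so the unknown parameter is a whole velocity field. We show that one view is nevertheless generically enough. The setting is a passive tracer in a periodic Navier--Stokes flow, observed without noise for an arbitrarily short time, with initial velocity in a residual set of smooth fields.

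\begin{itemize}
\item If the flow is known, the movie determines every finite measure (Theorem \ref{thm:obs}).
\item For almost every smooth density on the box or on a ball, the movie determines the viscosity, the flow and the density within the class of \emph{saturated} pairs (Theorem \ref{thm:rec}). For every flow, this class contains almost every smooth density.
\item For a residual set of smooth nonnegative densities on a ball, it determines them among all strong solutions carrying nonnegative measures (Theorem \ref{thm:uniq}).
\end{itemize}
The last two statements hold up to reflection and uniform motion along the beam, which no movie can detect.

The central question is how depth can be recovered. A typical movie reveals transverse velocities that occur somewhere on a ray, but not where they occur. Suppose two flows show the same velocities at depths that do not differ by a rigid motion. Their top-order Taylor coefficients must then satisfy two unrelated Stokes systems. This leaves room for about $k^3/3$ coefficients of order at most $k$, whereas periodic flows have about $k^3/2$. So a generic flow has no such partner (Theorem \ref{thm:depth}).

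Section \ref{sec:problem} states the problem and Section \ref{sec:nota} collects notation. Section \ref{sec:obs} treats known flows. Section \ref{sec:depth} carries out the count. Sections \ref{sec:rec} and \ref{sec:uniq} extract velocities from the movie in two different ways. We compare with earlier work in Section \ref{sec:known}, give examples in Section \ref{sec:ex}, and end with open questions.

\sect{The Problem}{Flows, densities, movies, and the symmetries that one view cannot see.}
\label{sec:problem}

Let $\TT=\R/2\pi\mathbb Z$ and write $x=(y,z)\in\TT^2\times\TT$. The beam is parallel to the $z$ axis, and $P(y,z)=y$. We split a velocity as $u=(v,w)$, with transverse part $v\in\R^2$. A \emph{flow} on $[0,T]$ consists of a viscosity $\nu>0$ and a solution $u\in L^\infty(0,T;H^5(\TT^3))$ of
\begin{equation}\label{eq:NS}
\partial_tu+u\cdot\nabla u+\nabla p=\nu\Delta u,\qquad \dv u=0,
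\end{equation}
with periodic pressure. The spatial mean of $u$ is constant in time. We use three standard facts.

\begin{description}
\item[(F1)] A smooth divergence-free $u_0$ is the initial value of a unique flow on some $[0,T]$, and this flow is smooth on $[0,T]\times\TT^3$ \cite{Temam}.
\item[(F2)] Every flow is jointly real analytic on $(0,T)\times\TT^3$ \cite{FT}.
\item[(F3)] The set $\mathcal F_N$ of flows on $[0,T]$ with $1/N\le\nu\le N$ and $\|u\|_{L^\infty H^5}\le N$ is compact in $\R\times C([0,T];C^2)$. This follows from Arzel\`a--Ascoli, since \eqref{eq:NS} bounds $\partial_tu$ in $H^3$.
\end{description}

Let $\varphi_t$ be the particle maps of $u$, with $\varphi_0$ the identity. The \emph{track} of $x$ is the curve $Y_t(x)=P\varphi_t(x)$. A \emph{density} is a finite signed measure $\rho_0$ on $\TT^3$, and it evolves as $\rho_t=(\varphi_t)_*\rho_0$. The \emph{movie} of the \emph{pair} $(u,\rho_0)$ is
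\[
g_t=(Y_t)_*\rho_0,\qquad 0\le t\le T.
\]
When $\rho_0$ is a function, this says $g(t,y)=\int\rho_t(y,z)\,dz$.

By (F2), the tracks and the Fourier coefficients of $g_t$ are analytic in $t\in(0,T)$. So the whole movie is determined by the radiographs at any set of times that accumulates in $(0,T)$.

Two flows are \emph{equivalent} if $\nu'=\nu$ and, for some sign and some constants $\alpha,\beta$,
\[
u'(t,y,\pm z+\alpha+\beta t)=(v,\pm w+\beta)(t,y,z).
\]
Two pairs are equivalent if, in addition, $\rho_0'$ is the image of $\rho_0$ under $(y,z)\mapsto(y,\pm z+\alpha)$. Equivalent pairs have the same movie. The problem is to prove the converse.

\sect{Notation}{A short list for reference.}
\label{sec:nota}

Throughout, the viscosity $\nu>0$ of the true flow is fixed. A prime marks a competing flow or pair on the same time interval, whose viscosity $\nu'$ is arbitrary.

\begin{description}
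\item[$\mathcal V$] The Fr\'echet space of smooth divergence-free fields on $\TT^3$.
\item[$\mathbb L$] The $L^2$-orthogonal projection onto divergence-free fields.
\item[$\Omega$] Either $\TT^3$ or an open ball of radius less than $\pi$.
\item[$X_\Omega$] The Fr\'echet space of smooth real functions supported in $\overline\Omega$.
\item[$a_h$] The first two components of a vector $a\in\R^3$.
\item[$\omega$] The vorticity along the beam, $\partial_1v_2-\partial_2v_1$.
\item[$\WF$] The analytic wave front set.
\item[$u_m$] The derivative $\partial_t^mu(0,\cdot)$.
\end{description}

Each $u_m$ is a continuous polynomial function of $u_0\in\mathcal V$, because
\begin{equation}\label{eq:rec}
u_{m+1}=\nu\Delta u_m-\sum_{i=0}^m\binom mi\,\mathbb L(u_i\cdot\nabla u_{m-i}).
\end{equation}
A set is \emph{residual} if it contains a countable intersection of open dense sets. In $X_\Omega$, ``almost every'' is meant in the sense of prevalence \cite{HSY}. Every divergence-free polynomial field agrees near the origin with an element of $\mathcal V$: cut off a vector potential and take the curl.

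\sect{Observable flows are generic}{When the flow is known, one view determines every density. Viscous damping supplies the missing directions.}
\label{sec:obs}

\begin{thm}[Generic Observability Theorem]\label{thm:obs}
There is a residual set $\mathcal G_1\subset\mathcal V$ with the following property. If $u$ is a flow on $[0,T]$ with $u_0\in\mathcal G_1$, then distinct densities have distinct movies under $u$.
\end{thm}

\begin{proof}
For $h\in C^\infty(\TT^2;\mathbb C)$, viewed as a function on $\TT^3$, put
\[
K_mh=(\partial_t+u\cdot\nabla)^mh\,\big|_{t=0}.
\]
The $m$th derivative of $\langle g_t,h\rangle$ at $t=0$ is $\int K_mh\,d\rho_0$. So it suffices that the span $\mathcal O(u_0)$ of all the $K_mh$ be dense in $C(\TT^3)$. By induction,
\begin{equation}\label{eq:words}
K_{m+1}h=u_m\cdot\nabla h+\sum c_{i_1\dots i_q}\,(u_{i_1}\cdot\nabla)\cdots(u_{i_q}\cdot\nabla)h,
\end{equation}
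where the coefficients are universal, $q\ge2$, and $\sum_r(i_r+1)=m+1$.

Fix a trigonometric monomial $f=\chi(y)e^{i\kappa z}$ and $\epsilon>0$. The set of $u_0$ for which $f$ is at uniform distance less than $\epsilon$ from $\mathcal O(u_0)$ is open. We show that it is dense. Intersecting over all $f$ and all rational $\epsilon$ then gives $\mathcal G_1$. If $\kappa=0$ then $f=K_0\chi$, so assume $\kappa\ne0$.

\medskip\noindent\emph{The perturbation.} Fix $u_0$ and an integer $l\ge2$. For a large integer $\lambda$ let
\[
\psi_1=\lambda y_1+\kappa z,\qquad \psi_2=2\lambda y_1+\kappa z,\qquad \psi_3=3\lambda y_1+\kappa z+\tfrac\pi2,
\]
\[
W_j=\Big(-\frac{\kappa}{j\lambda},\,0,\,1\Big)\cos\psi_j,\qquad W=W_1+W_2+W_3.
\]
Then $\dv W_j=0$ and $\Delta W_j=-(j^2\lambda^2+\kappa^2)W_j$. The fields $u_0^\lambda=u_0+\lambda^{-l}W$ tend to $u_0$ in $C^{l-1}$. Since $l$ is arbitrary, it is enough to show that $f$ is within $O(1/\lambda)$ of $\mathcal O(u_0^\lambda)$.

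\medskip\noindent\emph{Orders of growth.} Say that a family of functions has \emph{order $s$} if it is a sum $\sum_re^{ir\lambda y_1}F_{r,\lambda}$ over a fixed finite set of integers, with each $\lambda^{-s}F_{r,\lambda}$ bounded in $C^\infty$. Orders add under products. The derivative $\partial_1$ raises the order by one, while $\partial_2$ and $\partial_z$ do not raise it. Neither does $\mathbb L$, since $e^{-ir\lambda y_1}\mathbb Le^{ir\lambda y_1}$ is a Fourier multiplier of norm at most one on every Sobolev space.

Write
\[
u_m^\lambda=u_m+\lambda^{-l}(\nu\Delta)^mW+R_m+R_m',
\]
where $R_m$ is linear in $W$ and $R_m'$ collects the terms of higher degree in $W$. Induction on \eqref{eq:rec} shows that $R_m$ has order $2m-1-l$ and $R_m'$ has order $2m-1-2l$.

The six exponentials in $W$ split $R_m$ into divergence-free fields $e^{ir\lambda y_1}F_r$ with $r\neq0$. For each of these, $ir\lambda F_r^1=-\dv F_r$. Hence the first component of $R_m$ has order $2m-2-l$, and so does that of $R_m'$. The first component of $W$ has order $-1$. It follows that the operators
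\[
u_m\cdot\nabla,\qquad \lambda^{-l}\big((\nu\Delta)^mW\big)\cdot\nabla,\qquad (R_m+R_m')\cdot\nabla
\]
raise orders by at most $1$, $2m-l$ and $2m-1-l$ respectively. In particular, $u_i^\lambda\cdot\nabla$ raises orders by at most $\max(1,2i-l)$.

Let $h$ have order $0$, and consider a term of \eqref{eq:words} with $q\ge2$. If every factor contributes $1$, the term has order at most $m+1$. Otherwise one factor contributes $2i_r-l$ and each other factor at most $2i_s+1$, for a total of at most $2m+1-q-l$. So for $m\ge l+2$,
\[
K_{m+1}h=\lambda^{-l}\big((\nu\Delta)^mW\big)\cdot\nabla h+(\text{order }2m-1-l).
\]

\medskip\noindent\emph{Demodulation.} Take $h=\chi(y)e^{-in\lambda y_1}$ with $n\ne0$ a fixed integer. Then, uniformly on $\TT^3$,
\[
\lambda^l(-\nu\lambda^2)^{-m}K_{m+1}h=i\kappa n\sum_{j=1}^3j^{2m-1}h\cos\psi_j+O(1/\lambda).
\]
Three consecutive values of $m$ give an invertible Vandermonde system. Therefore each function $\chi E_{j,n}$, where $E_{j,n}=2e^{-in\lambda y_1}\cos\psi_j$, is within $O(1/\lambda)$ of $\mathcal O(u_0^\lambda)$. Expanding the cosines gives
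\[
E_{2,2}-E_{1,3}+E_{2,4}-iE_{3,3}=2e^{i\kappa z}.
\]
So $f$ is within $O(1/\lambda)$ of $\mathcal O(u_0^\lambda)$.
\end{proof}

\sect{The equations supply the depth}{A generic flow is determined by the velocities on its rays. The proof compares two counts of Taylor coefficients.}
\label{sec:depth}

For two flows $u$ and $u'$, define the relatively closed set
\[
\Sigma(u,u')=\{(t,y,z)\in(0,T)\times\TT^3:\ v(t,y,z)=v'(t,y,z')\text{ for some }z'\}.
\]
It consists of the points whose transverse velocity also occurs in $u'$ somewhere on the same ray. Let $\Wr(u)$ be the Wronskian, in the variable $z$, of the four functions
\[
\partial_zv_1,\qquad \partial_zv_2,\qquad \partial_z\omega,\qquad \Delta\omega .
\]

\begin{thm}[Depth Recovery Theorem]\label{thm:depth}
There is an open dense set $\mathcal G_2\subset\mathcal V$ with the following property. Let $u$ be a flow on $[0,T]$ with $u_0\in\mathcal G_2$. Then $\Wr(u)\neq0$ almost everywhere, and every flow $u'$ for which $\Sigma(u,u')$ has positive measure is equivalent to $u$.
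\end{thm}

Give $t$ weight $2$ and each space variable weight $1$. The \emph{$k$-jet} of a function at a point is its Taylor polynomial, truncated at weight $k$, in coordinates centred at that point.

We first describe the jets of two flows whose depths are matched in a non-rigid way. For $k\ge1$, let $\mathcal X_k$ be the set of quadruples $(\nu',a,a',\theta)$ of the following kind. Here $\nu'>0$, $a$ and $a'$ are polynomial vector fields, and $\theta$ is a polynomial with $\theta(0)=0$. All three have weight at most $k$, and:
\begin{enumerate}
\item[(i)] $\dv a=0$ and $\curl(\partial_ta+a\cdot\nabla a-\nu\Delta a)$ has no terms of weight $\le k-3$, and the same holds for $a'$ with $\nu'$;
\item[(ii)] $a_h'(t,y,\theta(t,y,z))-a_h(t,y,z)$ has no terms of weight $\le k$;
\item[(iii)] $\partial_za_h'(0)\ne0$, $\partial_z\theta(0)\ne0$, and $\nabla\theta(0)\ne(0,0,\pm1)$.
\end{enumerate}
The set $\mathcal X_k$ is semialgebraic. We use two facts about such sets \cite{BCR}. Dimension does not increase under polynomial maps or Zariski closure. And the dimension of the source of a polynomial map is at most that of its image plus the largest dimension of a fibre.

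\begin{lem}\label{lem:few}
$\dim\mathcal X_k\le k^3/3+O(k^2)$.
\end{lem}

\begin{proof}
Truncation maps $\mathcal X_j$ to $\mathcal X_{j-1}$ for $j\ge2$. It suffices to show that every fibre has dimension at most $j^2+O(j)$, with an absolute constant.

Two points of a fibre differ by polynomials $(U,U',Z)$ that are homogeneous of weight $j$. In (i), the nonlinear term changes only at weight $j-2$ and above. So
\begin{equation}\label{eq:stokes}
\dv U=0,\qquad(\partial_t-\nu\Delta)U=-\nabla\Pi
\end{equation}
for a polynomial $\Pi$ that is harmonic in $x$. The same holds for $U'$ with $\nu'$. Let $A$ be the invertible linear map $Ax=(y,\nabla\theta(0)\cdot x)$. The terms of weight $j$ in (ii) give
\begin{equation}\label{eq:match}
U_h'(t,Ax)+Z(t,x)\,\partial_za_h'(0)=U_h(t,x).
\end{equation}
Thus $U$ and $U'$ determine $Z$. Let $\mathbf n$ be a unit vector in the $y$-plane orthogonal to $\partial_za_h'(0)$. By \eqref{eq:match},
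\[
f(t,x):=\mathbf n\cdot U(t,x)=\mathbf n\cdot U'(t,Ax).
\]
We bound the image and the kernel of the linear map $(U,U',Z)\mapsto f$.

\medskip\noindent\emph{The image.} By \eqref{eq:stokes}, $\Delta(\partial_t-\nu\Delta)U=0$, and similarly for $U'$. So $f$ is annihilated by the two operators obtained by substituting $(\partial_t,\nabla)$ for $(\tau,\xi)$ in
\[
q\,(\tau-\nu q)\quad\text{and}\quad q_A\,(\tau-\nu'q_A),\qquad q=|\xi|^2,\quad q_A=|A^{-\top}\xi|^2 .
\]
The forms $q$ and $q_A$ are proportional only if the rows of $A$ are orthogonal and of equal length. That would mean $\nabla\theta(0)=(0,0,\pm1)$, which (iii) excludes. All four factors are irreducible, so the two products are coprime, and each has weight $4$.

Under the pairing $\langle Q,f\rangle=(Q(\partial)f)(0)$, the possible $f$ annihilate the weight $j$ part of the ideal generated by these two products. Two coprime polynomials form a regular sequence, so the quotient by this ideal has Hilbert series
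\[
\frac{(1-s^4)^2}{(1-s^2)(1-s)^3}=\frac{(1+s^2)(1+s+s^2+s^3)}{(1-s)^2}.
\]
Hence the image has dimension at most $8(j+1)$.

\medskip\noindent\emph{The kernel.} Here $\mathbf n\cdot U=\mathbf n\cdot U'=0$. A solution of \eqref{eq:stokes} is determined by $U(0,\cdot)$ and $\nabla\Pi$. The field $U(0,\cdot)$ is divergence-free, is homogeneous of degree $j$, and has only two components. Such fields form a space of dimension
\[
2\binom{j+2}2-\binom{j+1}2=\frac{j^2}2+O(j).
\]
Also $\mathbf n\cdot\nabla\Pi=0$, so $\Pi$ is harmonic in two variables. It has at most two parameters for each power of $t$, hence $O(j)$ in all. The same count applies to $U'$. So the kernel has dimension at most $j^2+O(j)$.
\end{proof}

Let $J(u_0)$ be the $k$-jet at $(t,x)=(0,0)$ of the flow with initial value $u_0$. By \eqref{eq:rec}, $J$ is a continuous polynomial map on $\mathcal V$. The Taylor coefficients of $u_0$ account for $k^3/3+O(k^2)$ dimensions of its image, which is not enough to beat Lemma \ref{lem:few}. The rest comes from the pressure, which feels the fluid far away.

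\begin{lem}\label{lem:many}
On some finite-dimensional subspace of $\mathcal V$, the differential of $J$ has rank at least $k^3/2-O(k^2)$ at some point.
\end{lem}

\begin{proof}
Write $J=J_1+J_2+\cdots$, with $J_d$ homogeneous of degree $d$. For $b\in\mathcal V$, define formal power series in $t$ by
\[
B=\sum_m\frac{t^m}{m!}(\nu\Delta)^mb,\qquad \Delta\pi_b=-\sum_{r,s}\partial_r\partial_s(B_rB_s)\quad\text{on }\TT^3 .
\]
The coefficients of $B$ are supported in $\supp b$, and $J_1(b)$ is the jet of $B$.

Suppose $b$ vanishes near the origin. Then $J_1(b)=0$, and $\pi_b$ is harmonic near the origin. By \eqref{eq:rec}, $J_2(b)$ vanishes at $t=0$ and
\begin{equation}\label{eq:J2}
(\partial_t-\nu\Delta)J_2(b)=-\nabla\pi_b\quad\text{through weight }k-2.
\end{equation}
Moreover, $J_2$ is additive on fields with disjoint supports.

Let $\mathcal H$ be the space of polynomials $\nabla\Pi$ of weight at most $k-2$, with $\Pi$ harmonic in $x$. There are $2d+1$ independent harmonic polynomials of degree $d$. So
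\[
H:=\dim\mathcal H=\sum_{d\ge1,\ m\ge0,\ d+2m\le k-1}(2d+1)=\frac{k^3}6+O(k^2).
\]

\medskip\noindent\emph{Claim.} Let $O$ be a small ball whose closure avoids the origin. As $b$ ranges over the fields in $\mathcal V$ supported in $O$, the $(k-2)$-jets of $\nabla\pi_b$ span $\mathcal H$.

\smallskip
If not, a nonzero functional on $\mathcal H$ annihilates all these jets. It has the form
\[
\nabla\Pi\mapsto\sum_{i=0}^m\langle\ell_i,\partial_t^i\Pi(0,\cdot)\rangle,
\]
where $\ell_i$ is a combination of derivatives of $\delta_0$ of orders between $1$ and $k-1-2i$. After discarding trivial terms, we may assume that $\ell_m$ does not annihilate all harmonic polynomials. Solve $\Delta G_i=\ell_i$ on $\TT^3$. Then $G_i$ is harmonic away from the origin, and
\begin{equation}\label{eq:annih}
\sum_{i=0}^m\int D^2G_i:\partial_t^i(B\otimes B)\big|_{t=0}\,dx=0
\end{equation}
for every $b$ supported in $O$.

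Take orthogonal unit vectors $e,\xi$ and $\chi\in C_c^\infty(O)$. In Euclidean coordinates on $O$, put
\[
b=\curl\big(\lambda^{-1}\chi\sin(\lambda\xi\cdot x)\,e\times\xi\big)=\chi\cos(\lambda\xi\cdot x)\,e+O(1/\lambda).
\]
By the Leibniz rule,
\[
\partial_t^i(B\otimes B)\big|_{t=0}=(-2\nu\lambda^2)^i\big(\chi^2\cos^2(\lambda\xi\cdot x)\,e\otimes e+O(1/\lambda)\big).
\]
Divide \eqref{eq:annih} by $\lambda^{2m}$ and let $\lambda\to\infty$. This gives $\int\chi^2D^2G_m(e,e)\,dx=0$ for all $\chi$ and $e$.

So $D^2G_m$ vanishes on $O$, and by analyticity on $\TT^3\setminus\{0\}$. By periodicity, $G_m$ is constant there. Thus $\ell_m$ is the Laplacian of a distribution supported at the origin, and it annihilates all harmonic polynomials. This contradiction proves the claim.

\medskip
Using $H$ disjoint balls, choose $b_1,\dots,b_H$ one after another, with disjoint supports avoiding the origin, so that the jets of the $\nabla\pi_{b_i}$ form a basis of $\mathcal H$. Choose $a_1,\dots,a_M\in\mathcal V$ whose Taylor polynomials form a basis of the divergence-free polynomial fields of degree at most $k$. Here
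\[
M=\sum_{j=0}^k(j+1)(j+3)=\frac{k^3}3+O(k^2).
\]
The $J_1(a_i)$ are independent at $t=0$. The $J_2(b_i)$ vanish at $t=0$ and are independent by \eqref{eq:J2}. So these $M+H$ jets are independent.

As $\epsilon\to0$,
\[
\epsilon^{-2}J\Big(\epsilon^2\sum r_ia_i+\epsilon\sum s_ib_i\Big)\longrightarrow\sum r_iJ_1(a_i)+\sum s_i^2J_2(b_i),
\]
coefficient by coefficient as polynomials in $(r,s)$. The limit has rank $M+H$ at $r=0$, $s=(1,\dots,1)$. So does the left side for small $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:depth}]
\emph{The generic set.} Fix $k$ so large that the rank in Lemma \ref{lem:many} exceeds $\dim\mathcal X_k$. Then the image of $J$ is not contained in the Zariski closure of the set of $a$-components of $\mathcal X_k$. So there is a polynomial $Q$ that vanishes on all these $a$-components, with $Q\circ J\not\equiv0$.

The polynomial $u_0\mapsto\Wr(u_0)(0)$ is also nonzero. Indeed, for the divergence-free field $(z,\ z^2+y_1z^3+y_1^3z^3,\ 0)$, the four functions on the ray $y=0$ are $1$, $2z$, $3z^2$ and $6z+6z^3$. Put
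\[
\mathcal G_2=\{u_0\in\mathcal V:\ Q(J(u_0))\,\Wr(u_0)(0)\ne0\}.
\]
This is the complement of the zero set of a nonzero continuous polynomial, so it is open and dense.

Let $u_0\in\mathcal G_2$, and let $Q_u(t,x)$ be the value of $Q$ on the $k$-jet of $u$ at $(t,x)$. By (F1) and (F2), $Q_u$ and $\Wr(u)$ are analytic for $t>0$ and not identically zero. So they are nonzero almost everywhere. The same is then true of $\partial_zv_1$.

\medskip\noindent\emph{Matching the depths.} Suppose $\Sigma=\Sigma(u,u')$ has positive measure. Let
\[
F(t,y,z)=(t,y,v_1(t,y,z)),
\]
and define $F'$ in the same way from $u'$. Choose an open set $\mathcal N_0$ on which $F$ is a diffeomorphism and which meets $\Sigma$ in positive measure. By Sard's theorem, some density point of $F(\Sigma\cap\mathcal N_0)$ is a regular value of $F'$. Since $F'$ is proper, its inverse over a small ball around this value consists of finitely many analytic branches.

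Composing these branches with $F$ gives finitely many analytic functions $\zeta(t,y,z)$, defined on a connected open set. At each point of $\Sigma$ in that set, one of them satisfies
\begin{equation}\label{eq:zeta}
v'(t,y,\zeta(t,y,z))=v(t,y,z).
\end{equation}
So a single $\zeta$ satisfies \eqref{eq:zeta} on a set of positive measure, and hence identically. Restrict to a small open box $\mathcal N$. Differentiating the first component of \eqref{eq:zeta} shows that $\partial_z\zeta$ and $(\partial_zv_1')(t,y,\zeta)$ do not vanish there.

At any point of $\mathcal N$, the jets of $u$ and $\zeta$, and the jet of $u'$ at the matched point, satisfy (i) and (ii). If $\nabla\zeta\ne(0,0,\pm1)$ at that point, they also satisfy (iii), and then $Q_u=0$ there. Since $Q_u\neq0$ almost everywhere, we conclude that
\[
\zeta=\pm z+b(t)\quad\text{on }\mathcal N
\]
for an analytic function $b$. After reflecting $u'$ we may take the sign to be $+$.

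\medskip\noindent\emph{The third component and the viscosity.} On $\mathcal N$, the field
\[
\tilde u(t,y,z)=u'(t,y,z+b(t))-(0,0,\dot b(t))
\]
solves \eqref{eq:NS} with viscosity $\nu'$ and a modified local pressure. Its transverse part is $v$. So $\tilde u-u=(0,0,c)$, and incompressibility gives $c=c(t,y)$. Subtract the transverse momentum equations and take the curl in $y$:
\[
-\partial_2c\;\partial_zv_1+\partial_1c\;\partial_zv_2+c\,\partial_z\omega-(\nu'-\nu)\Delta\omega=0 .
\]
The four coefficients do not depend on $z$, and $\Wr(u)\ne0$ almost everywhere. Therefore $c=0$ and $\nu'=\nu$.

By analyticity in space, $\tilde u=u$ on all of $\TT^3$ for $t$ in an interval. Taking spatial means shows that $\dot b$ is constant. Analyticity in time and continuity now show that $u'$ is equivalent to $u$ on $[0,T]$.
\end{proof}

\sect{Almost every density shows its velocities}{The wave front set of the movie gives the convex hull of the velocities on each ray, and the hull is enough.}
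\label{sec:rec}

For a pair $(u,\rho_0)$ and $0<t<T$, let
\[
\Gamma(t,y)=\{v(t,y,z):(y,z)\in\supp\rho_t\},
\]
\[
\Lambda=\{(t,y;\tau,\eta):\ \eta\ne0,\ \tau+\eta\cdot\gamma=0\text{ for some }\gamma\in\Gamma(t,y)\}.
\]
Regard $\rho$ and $g$ as distributions in space-time. We use three theorems from \cite{Hor}.
\begin{description}
\item[(H1)] If an operator with analytic coefficients annihilates $\rho$, then $\WF\rho$ lies in its characteristic set (Theorem 8.6.1).
\item[(H2)] If $g=\int\rho\,dz$ and $(t,y;\tau,\eta)\in\WF g$, then $(t,y,z;\tau,\eta,0)\in\WF\rho$ for some $z$ (Theorem 8.5.4, with the circle embedded in the plane).
\item[(H3)] If the restriction of a real $C^2$ function $f$ to $\supp g$ has a local maximum at a point where $df\ne0$, then $df$ at that point lies in $\WF g$ (Theorem 8.5.6).
\end{description}

Since $(\partial_t+u\cdot\nabla)\rho=0$, (H1) and (H2) give $\WF g\subset\Lambda$. Call the pair \emph{saturated} if $\WF g=\Lambda$. The movie of a saturated pair determines the convex hull of each $\Gamma(t,y)$, because
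\begin{equation}\label{eq:hull}
\max_{\gamma\in\Gamma(t,y)}\eta\cdot\gamma=\max\{-\tau:(t,y;\tau,\eta)\in\WF g\}.
\end{equation}

\begin{lem}\label{lem:sat}
For every flow $u$ there is a set $\mathcal E_u\subset X_\Omega$, a countable union of proper $F_\sigma$ linear subspaces, with the following property. If $\rho_0\in X_\Omega\setminus\mathcal E_u$, then $\supp\rho_0=\overline\Omega$ and $(u,\rho_0)$ is saturated.
\end{lem}

\begin{proof}
Take $0<t_0<T$, a point $x_0=(y_0,z_0)\in\varphi_{t_0}(\Omega)$ and a unit vector $\eta$. Put $\tau=-\eta\cdot v(t_0,x_0)$ and $\mathbf c=(t_0,y_0;\tau,\eta)$. The densities in $X_\Omega$ with $\mathbf c\notin\WF g$ form a linear subspace $N_{\mathbf c}$.

This subspace is $F_\sigma$. Indeed, $\mathbf c\notin\WF g$ means that for some integer $n$, the localized FBI transform of $g$ is bounded by $ne^{-\lambda/n}$ for all $\lambda\geq1$, within distance $1/n$ of $\mathbf c$ \cite{Sj}. For each $n$ this is a closed condition on $\rho_0$.

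To see that $N_{\mathbf c}$ is proper, let $O\subset\varphi_{t_0}(\Omega)$ be the open ball of small radius $r$ centred at $x_0-r(\eta,0)$. Choose a smooth $\rho_0\ge0$ that is positive exactly on $\varphi_{t_0}^{-1}(O)$. For $x=(y,z)\in\overline O$ we have
\[
\eta\cdot(y-y_0)\le-\frac{|x-x_0|^2}{2r}.
\]
Let $y(t)$ be the projected position of the particle that is at $x$ at time $t_0$. For $t$ near $t_0$,
\begin{align*}
\tau(t-t_0)+\eta\cdot(y(t)-y_0)&\le-\frac{|x-x_0|^2}{2r}+C|t-t_0||x-x_0|+C(t-t_0)^2\\
&\le C'(t-t_0)^2 .
\end{align*}
Since $\rho_0\ge0$, the point $(t_0,y_0)$ lies in $\supp g$. Applying (H3) to the function $\tau(t-t_0)+\eta\cdot(y-y_0)-C'(t-t_0)^2$ gives $\mathbf c\in\WF g$.

Let $\mathcal E_u$ be the union of the $N_{\mathbf c}$ over a countable dense set of such $\mathbf c$, together with the subspaces of densities that vanish on a member of a countable base of $\Omega$. Since $\WF g$ is closed and conic, every $\rho_0\notin\mathcal E_u$ has the stated properties.
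\end{proof}

{\bf Remark:} A proper subspace has empty interior, so $\mathcal E_u$ is meagre. Choose $\sigma\in X_\Omega\setminus\mathcal E_u$. For every $\rho_0\in X_\Omega$, the density $\rho_0+s\sigma$ then avoids $\mathcal E_u$ for all but countably many $s$. So the complement of $\mathcal E_u$ is both residual and prevalent.

\medskip

We need one more generic condition. Let $\mathcal G_3$ be the set of $u_0\in\mathcal V$ such that $\partial_zv(0,y,z)\ne0$ for all $z$ and for all $y$ in a fixed countable dense subset of $\TT^2$. For each $y$ this condition is open. It is also dense. Adding $(\alpha\sin z+\beta\cos z,\,0)$ with $\alpha,\beta\in\R^2$ preserves $\mathcal V$, and by parametric transversality almost every $(\alpha,\beta)$ works. Thus
\[
\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3
\]
is residual in $\mathcal V$.

\begin{thm}[Single View Reconstruction Theorem]\label{thm:rec}
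Let $u$ be a flow on $[0,T]$ with $u_0\in\mathcal G$, and let $\rho_0\in X_\Omega\setminus\mathcal E_u$. Then $(u,\rho_0)$ is saturated, and every saturated pair with the same movie is equivalent to it.
\end{thm}

\begin{proof}
Let $(u',\rho_0')$ be a saturated pair with the same movie. By \eqref{eq:hull}, $\Gamma(t,y)$ and $\Gamma'(t,y)$ have the same convex hull $K(t,y)$. Since $\Gamma'(t,y)$ is compact, it contains every extreme point of $K(t,y)$. We show that these extreme points account for a set of depths of positive measure.

Choose $y_0\in P(\Omega)$ from the countable set in the definition of $\mathcal G_3$. If $\Omega$ is a ball, then $\varphi_t(\overline\Omega)$ is convex for small $t$, since $\varphi_t$ is $C^2$-close to the identity. So for $(t,y)$ near $(0,y_0)$, the set
\[
I=\{z:(y,z)\in\varphi_t(\overline\Omega)\}
\]
is the whole circle or a closed interval of positive length. Moreover $\partial_zv\ne0$ on $I$. For almost every such $(t,y)$, the analytic function $\Wr(u)(t,y,\cdot)$ is not identically zero. Then the curve $\Gamma(t,y)=v(t,y,I)$ does not lie in a line. Fix one such $(t,y)$.

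Consider the unit vectors $\eta$ for which the maximum of $\eta\cdot v$ over $I$ is not attained at an endpoint. They form an open set, which is nonempty because the curve does not lie in a line. For each such $\eta$, the corresponding face of $K(t,y)$ contains an extreme point. This point is $v(t,y,z)$ for an interior $z$, and $\eta\cdot\partial_zv=0$ there.

Let $I_e\subset I$ be the set of $z$ for which $v(t,y,z)$ is extreme. We have just shown that the smooth map sending $z$ to the direction of the normal to the curve takes $I_e$ onto a set with interior. Hence $I_e$ is not a null set.

Every $(t,y,z)$ with $z\in I_e$ lies in $\Sigma(u,u')$. By Fubini's theorem, $\Sigma(u,u')$ has positive measure, and Theorem \ref{thm:depth} shows that $u'$ is equivalent to $u$. After applying the corresponding symmetry to the primed pair, we have $u'=u$. Theorem \ref{thm:obs} then gives $\rho_0'=\rho_0$.
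\end{proof}

\sect{Extension to all nonnegative competitors}{Positivity removes the saturation hypothesis, for a residual set of densities in a ball.}
\label{sec:uniq}

Theorem \ref{thm:rec} compares typical pairs with typical pairs. It leaves open whether some other flow could reproduce the movie with a specially designed density. We now exclude this for nonnegative densities. Let $\Omega$ be a ball, and let $X_\Omega^+$ be the closed cone of nonnegative functions in $X_\Omega$.

\begin{thm}[Single View Uniqueness Theorem]\label{thm:uniq}
Let $u$ be a flow on $[0,T]$ with $u_0\in\mathcal G$, and let $\Omega$ be a ball. For a residual set of $\rho_0\in X_\Omega^+$ the following holds. If $u'$ is any flow, $\rho_0'$ is any finite nonnegative measure, and $(u',\rho_0')$ has the same movie as $(u,\rho_0)$, then the two pairs are equivalent.
\end{thm}

\begin{proof}
For integers $N\ge1/T$ and $M\ge1$, consider flows on $[0,1/N]$. Let $\mathcal K_{N,M}$ consist of those in $\mathcal F_N$ whose distance from the equivalence class of $u$ is at least $1/M$, in the metric of (F3). This set is compact. The equivalence class is closed, since $\beta$ is determined by the mean velocity. By (F2), every flow on $[0,T]$ that is not equivalent to $u$ therefore restricts to an element of some $\mathcal K_{N,M}$.

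Fix $\mathcal K=\mathcal K_{N,M}$. Let $E$ be the set of $\rho_0\in X_\Omega^+$ whose movie on $[0,1/N]$ is also the movie of some $(u',\rho_0')$ with $u'\in\mathcal K$ and $\rho_0'\ge0$. The mass of $\rho_0'$ equals that of $\rho_0$. So $E$ is closed, by compactness of $\mathcal K$ and weak compactness of measures. We show that $E$ has empty interior. Baire's theorem then gives the equivalence of the flows, and Theorem \ref{thm:obs} gives that of the pairs.

Suppose $E$ has interior. Dilating toward the centre of $\Omega$, we find an interior point $\rho^*$ with compact support in $\Omega$. Choose a ball $O$ with $\overline O\subset\Omega$ and $P(\overline O)\cap P(\supp\rho^*)=\emptyset$. Choose $\epsilon\in(0,1/N)$ so that
\begin{equation}\label{eq:apart}
Y_t(\overline O)\cap Y_t(\supp\rho^*)=\emptyset\qquad(0\le t\le\epsilon).
\end{equation}
Let $x_1,x_2,\dots$ be a dense sequence in $O$ with distinct projections.

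Fix $n$, and let $r$ be small. Add to $\rho^*$ nonnegative smooth bumps whose supports are the closed balls $\overline B_r(x_i)\subset O$, $i\le n$. If the amplitudes are small enough, the sum $\rho_0$ lies in $E$. Let $(u',\rho_0')$ be a competitor for it. Both densities are nonnegative, so
\[
Y_t'(\supp\rho_0')=\supp g_t=Y_t(\supp\rho_0).
\]
In particular there are points $x_i'\in\supp\rho_0'$ with $Px_i'=Px_i$. By \eqref{eq:apart} and continuity,
\[
Y_t'(x_i')\in\bigcup_{j\le n}Y_t(\overline B_r(x_j))\qquad(0\le t\le\epsilon).
\]

Let $r\to0$ along a subsequence. We obtain $u'\in\mathcal K$ and points $x_i'$ with $Px_i'=Px_i$ and
\[
Y_t'(x_i')\in\{Y_t(x_1),\dots,Y_t(x_n)\}\qquad(0\le t\le\epsilon).
\]
The $n$ points on the right are distinct at $t=0$. So $Y_t'(x_i')=Y_t(x_i)$ for small $t$, and by analyticity for all $t\le1/N$.

For each $i$, the flows in $\mathcal K$ that have $Y_t(x_i)$ among their tracks form a closed set. We have shown that any finitely many of these sets intersect. So one $u'\in\mathcal K$ has all of these tracks. By density and compactness, every track of $u$ from a point of $O$ is a track of $u'$.

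Differentiating the tracks in $t$ shows that $\Sigma(u,u')$ contains the open set
\[
\{(t,\varphi_t(x)):\ x\in O,\ 0<t<1/N\}.
\]
By Theorem \ref{thm:depth}, $u'$ is equivalent to $u$. This contradicts $u'\in\mathcal K$.
\end{proof}

{\bf Remark:} This proof uses faint specks near the rim of the ball, and it gives genericity only in the sense of category. Theorem \ref{thm:rec} needs neither specks nor positivity, and it also holds in the sense of measure. In exchange it restricts the competitor.

\medskip

Exact uniqueness has a consequence for finitely many inexact measurements. Measure the distance between pairs by the metric of (F3) plus a metric for weak convergence of nonnegative measures.

\begin{cor}
Let $(u,\rho_0)$ satisfy the conclusion of Theorem \ref{thm:uniq}, and let $N,\epsilon>0$. There are finitely many times, finitely many Fourier modes, and a number $\delta>0$ with the following property. Suppose $u'\in\mathcal F_N$, $\rho_0'\ge0$, and the two movies agree to within $\delta$ in these modes at these times. Then $(u',\rho_0')$ is within $\epsilon$ of a pair equivalent to $(u,\rho_0)$.
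\end{cor}

\begin{proof}
Otherwise, for each $n$ there is a counterexample that agrees to within $1/n$ in the first $n$ modes at the first $n$ rational times. The zero mode bounds the masses. By (F3), a subsequence converges to a pair that has the same movie and is not equivalent to $(u,\rho_0)$. This contradicts the hypothesis.
\end{proof}

\sect{Relation to Known Results}{What is borrowed from control theory, integral geometry and velocimetry, and what is added.}
\label{sec:known}

The idea of fixing the projection and asking for generic dynamics is taken from \cite{VS}. It belongs with the generic observability theorems of Takens \cite{Takens} and Aeyels \cite{Aeyels}, which concern finite-dimensional states. The space $\mathcal O(u_0)$ is the usual span of time derivatives of the output \cite{HK}. Recovering a density from its projections under known linear dynamics is the ensemble observability problem of Zeng, Waldherr, Ebenbauer and Allg\"ower \cite{Zeng}. In Theorem \ref{thm:obs} only the initial velocity may be perturbed, and the equations dictate the rest.

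For a known motion, the movie is a transform over curves. Its visible singularities were studied by Hahn and Quinto \cite{HQ}. Injectivity theorems for analytic and generic families of curves are due, among others, to Frigyik, Stefanov and Uhlmann \cite{FSU} and to Mazzucchelli, Salo and Tzou \cite{MST}. The first requires every covector to be visible, which a short movie from one view does not provide. The second requires the Bolker condition, which here asks that a value of $\eta\cdot v$ be taken at just one depth, and nondegenerately. This fails on a closed ray. Theorem \ref{thm:obs} needs neither condition. The use of (H3) in integral geometry goes back to Boman and Quinto \cite{BQ}.

For unknown motion, Burger et al.\ \cite{Burger} give a variational method for joint reconstruction. Burrows, \"Oktem and Yarman \cite{BOY} treat rigid Gaussian particles seen from one source. Botvinick-Greenhouse and Yang \cite{BY} prove identifiability of vector fields from densities that are observed in full. Fluid reconstruction from one view has been carried out numerically by Eckert, Heidrich and Thuerey \cite{EHT}, who regularize the motion in depth, and by Zhu and Page \cite{ZP} for stratified flows seen in shadowgraphs. We know of no earlier uniqueness theorem for an unknown Navier--Stokes flow and its tracer seen in one projection.

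It is well known in X-ray velocimetry that radiographs carry the distribution of transverse velocities along each ray \cite{Fouras,Baker}. Formula \eqref{eq:hull} is a microlocal form of that observation. Baker, Guillard, Marks and Einav \cite{Baker} assign depths to these velocities by combining several views. Theorem \ref{thm:depth} shows that, generically and with exact data, the equations can take the place of the other views. Counting Taylor coefficients is classical in the formal theory of differential equations \cite{Seiler}. Producing a prescribed quadratic stress from fast oscillations, as in Lemma \ref{lem:many}, is familiar from convex integration \cite{DS}.

\sect{Examples}{The equations, the generic flow and the generic density are each needed.}
\label{sec:ex}

\emph{Without the equations.} Let $s(t,y)$ be smooth and periodic in $y$, with $s(0,\cdot)=0$. Follow each $\varphi_t$ by the map $(y,z)\mapsto(y,z+s(t,y))$. The new motion is still incompressible and has the same movie for every density. So incompressibility alone leaves an infinite-dimensional ambiguity.

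\medskip\noindent\emph{Without a generic flow.} The fields
\[
u=(e^{-\nu t}\sin z,\,0,\,0),\qquad u'=(e^{-\nu t}\sin2z,\,0,\,0)
\]
are flows with viscosities $\nu$ and $\nu/4$. The track of $(y,z)$ under $u'$ is the track of $(y,2z)$ under $u$. So for every smooth $\rho_0$, the pairs $(u,\rho_0)$ and $(u',\rho_0(y,2z))$ have the same movie, although they are not equivalent. In addition, $\rho_0(y,z)$ and $\rho_0(y,\pi-z)$ have the same movie under $u$. Thus the conclusions of all four theorems fail for this flow.

\medskip\noindent\emph{Without a generic density.} A constant density on $\TT^3$ gives the same movie under every flow.

\sect{Summary and Discussion}{What has been shown, and what remains open.}

For a generic periodic Navier--Stokes flow and a generic smooth nonnegative tracer in a ball, a short exact movie from one direction determines the viscosity, the flow and the tracer, up to the symmetries along the beam. For almost every smooth tracer, the same is true within the saturated class. The reason is that the Navier--Stokes equations are not preserved by non-rigid changes of depth, so only exceptional solutions can be rearranged along the rays into other solutions.

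These are uniqueness theorems. They rely on analytic continuation and give no useful bound on the effect of noise. Several questions remain.

\begin{itemize}
\item How many frames, at what precision, are needed to reach a given accuracy? The corollary gives no rate.
\item Does Theorem \ref{thm:rec} hold against all competitors, saturated or not?
\item Does depth recovery hold for compressible flow with an unknown equation of state, where the radiographed density itself drives the motion?
\item What survives if the tracer diffuses? Diffusion destroys the analytic singularities used in Section \ref{sec:rec} and the supports used in Section \ref{sec:uniq}.
\end{itemize}

\end{document}
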